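# Exact Semidefinite Lifts of the Constraint 0 ≤ f ≤ 1 at Fixed Mass via Spectral Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent convex programs for the Erdős minimum overlap problem encode the pointwise bounds $0\le f\le 1$ by a pair of Toeplitz conditions, $0\preceq T_f\preceq I$. The pair is inexact at every finite order. We ask whether *any* finite semidefinite program is exact, and show that one is. The first $n$ Fourier coefficients of functions $0\le f\le1$ on the circle with a prescribed mean form a linear image of an explicit spectrahedron, with two blocks of order about $n^2/2$. Two copies describe functions of prescribed mean supported on an arc, which is the case in the overlap problem. For polynomial moments on a compact interval the mass need not be prescribed. Hence the $L^1$ norm of a real univariate polynomial on an interval has an exact semidefinite representation of polynomial size, and integrator reach sets with box-valued input and a fixed initial state are spectrahedral shadows. The latter answers a question of Haddad and Halder.

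## 1. Introduction

Lower bounds on sharp constants are often proved by recording finitely many Fourier coefficients of an unknown function and imposing convex conditions on them. White (2022) took this route to the Erdős minimum overlap problem, where the unknown is a function $f:[-1,1]\to[0,1]$ of integral one. Kim and Pilanci (2026) used language-model agents to search for conditions missing from White's program. The search returned the *Bochner pair* $T_f\succeq0$, $I-T_f\succeq0$, where $T_f$ is a Toeplitz matrix of Fourier coefficients of $f$.

Each half of the pair says that the recorded coefficients come from a nonnegative measure. Nothing forces the two measures to add up to Lebesgue measure, so the pair admits vectors that no bounded function produces. This raises a question about the search itself: *could it have found a finite semidefinite constraint that loses nothing?* Convexity does not settle the matter, since many convex semialgebraic sets have no semidefinite representation (Scheiderer, 2018).

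Earlier work offers two kinds of description. The classical solution of Markov's moment problem (Akhiezer and Krein, 1962) is exact, but it tests the positivity of a matrix that depends *nonlinearly* on the moments. It therefore cannot serve as a constraint in a semidefinite program. The linear descriptions are infinite hierarchies of the same type as the Bochner pair (Henrion et al., 2009; Lasserre, 2013). Foucart and Lasserre (2019) used such a hierarchy to approximate the $L^1$ norm of a polynomial, remarking that exact minimization seemed out of reach. Haddad and Halder (2021) met the interval version of the moment set as the reach set of a chain of integrators, and left open whether it is a spectrahedral shadow.

We give an exact linear description, for Fourier coefficients at a prescribed mean and for polynomial moments on an interval. Every function $0\le f\le1$ is an average of spectral measures over rank-one perturbations of a unitary operator. Dropping the rank condition makes the description semidefinite, and we show that doing so adds no new coefficient vectors. To our knowledge, this is the first finite semidefinite representation of these sets in arbitrary degree. For the overlap problem it makes every valid constraint on the Fourier data of $f$ alone redundant. We do not claim a new numerical bound for the overlap constant.

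## 2. Preliminaries

### 2.1. Moment Sets of Bounded Functions

Let $m$ be normalized Lebesgue measure on the unit circle $\mathbb T$, and let $\hat f(k)=\int e^{-ik\theta}f\,dm$. For a closed arc $J$ and $0<\alpha<m(J)$, put

$$
\mathcal Z_n(\alpha;J)=\big\{(\hat f(1),\dots,\hat f(n)) : 0\le f\le \mathbf 1_J,\ \hat f(0)=\alpha\big\}.
$$

We write $\mathcal Z_n(\alpha)$ when $J=\mathbb T$. These sets are convex and, by weak-$*$ compactness, compact.

**The minimum overlap problem.** Call $f:[-1,1]\to[0,1]$ *admissible* if it is measurable and $\int f=1$. White's variables are

$$
a_k=\tfrac12\int_{-1}^1 f(x)\cos\tfrac{\pi kx}{2}\,dx,\qquad b_k=\tfrac12\int_{-1}^1 f(x)\sin\tfrac{\pi kx}{2}\,dx .
$$

With $\theta=\pi x/2$ we have $\hat f(k)=(a_k-ib_k)/2$. These vectors fill $\mathcal Z_n(\frac14;J)$ for the half circle $J=\{|\theta|\le\pi/2\}$.

### 2.2. Relaxations and Exact Representations

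A *spectrahedron* is an affine slice of a product of positive semidefinite cones. A *semidefinite representation* of a set expresses it as an affine image of a spectrahedron. A set that has one is a *spectrahedral shadow*.

**The Bochner pair is never exact.** The pair of order $N\ge n$ is $0\preceq(c_{k-l})_{k,l=0}^N\preceq I$, where $c_0=\alpha\in(0,1)$ and $c_{-k}=\bar c_k$. If $c=\hat f$ with $0\le f\le1$, both inequalities are strict, because a nonzero polynomial has finitely many zeros. So $\mathcal Z_n(\alpha)$ lies in the *interior* of the relaxation.

The gap also closes slowly. Take an even $M>N$ and put mass $1/M$ on each of $M/2$ consecutive $M$-th roots of unity. This measure satisfies the pair with $\alpha=\frac12$, since the remaining roots represent the complement. It has

$$
|c_1|=\frac1{M\sin(\pi/M)}>\frac1\pi+\frac{\pi}{6M^2},
$$

whereas $|c_1|\le1/\pi$ on $\mathcal Z_1(\frac12)$. Courtney and Sarason (2012) studied the related gap between the norm of a Hermitian Toeplitz matrix and the least norm of a symbol.

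## 3. Method

### 3.1. Problem Formulation

A *walk* consists of a unitary $W$, an orthogonal projection $Q$, and a unit vector $e$ with $Qe=e$, on one complex Hilbert space. For $\zeta\in\mathbb T$, the operator

$$
W_\zeta=W(I-Q+\zeta Q)
$$

is unitary. Since $W_\zeta e=\zeta We$, for $k\ge1$ the vector $W_\zeta^ke$ is a polynomial in $\zeta$ of degree at most $k$ with no constant term. Define the *amplitudes* $x_{jk}$ of the walk by

$$
\langle W_\zeta^ke,e\rangle=\sum_{j=1}^k x_{jk}\zeta^j\qquad(k\ge1).\tag{1}
$$

For each $\zeta$, the numbers (1) are the Fourier coefficients of a probability measure. They average to zero over $\zeta\in\mathbb T$, so these measures average to $m$. Integrating over only an arc of values of $\zeta$ gives a measure dominated by $m$, that is, a function $0\le f\le1$. This argument does not use the rank of $Q$. On the other hand, walks with $Q$ of rank one already produce every such $f$.

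### 3.2. The Semidefinite Lift

With the rank of $Q$ unrestricted, the first $n$ steps of a walk are described by Gram matrices, and unitarity becomes a linear equation between them. Let

$$
\Lambda=\{(j,k):1\le j\le k\le n\},\qquad o=(0,0),\qquad \delta_0=(0,1),\qquad \delta_1=(1,1).
$$

Throughout, a matrix entry with an index outside the index set of that matrix is read as zero.

> **Algorithm 1. The spectrahedron $\mathcal S_n$.**
>
> **Variables:** Hermitian $A$ indexed by $\Lambda$, and Hermitian $B$ indexed by $\{o\}\cup\Lambda$.
>
> **Subject to** $A\succeq0$, $B\succeq0$, $B_{o,o}=1$, and
> $$A_{\mu,\nu}+B_{\mu,\nu}=A_{\mu-\delta_0,\nu-\delta_0}+B_{\mu-\delta_1,\nu-\delta_1}\qquad(\mu,\nu\in\Lambda).\tag{2}$$
> **Output:** $x_{jk}=B_{(j,k),o}$ for $(j,k)\in\Lambda$.

Write $\mathcal X_n$ for the set of outputs. The two blocks have orders $n(n+1)/2$ and $n(n+1)/2+1$. The program has integer data, is strictly feasible, and satisfies $\operatorname{tr}A+\operatorname{tr}B=n+1$ (Lemma C.1). The trace identity supplies the a priori bound needed to certify a rounded dual point.

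**Sources of the ingredients.** For $Q$ of rank one, the measures in Section 3.1 are the Aleksandrov–Clark measures, and their averaging to $m$ is Aleksandrov's disintegration theorem (see Cima et al., 2006). Passing from $f$ to a self-map of the disc is the Akhiezer–Krein transform, written as a subordination (Rogosinski, 1943). Equation (2) is a constrained, truncated Agler decomposition on the bidisc (Agler, 1990; Eschmeier et al., 2000; Woerdeman, 2002), and we recover $W$ from it by the standard isometry argument of that theory. Barnum et al. (2003) use a similar Gram-matrix description for quantum query algorithms. Our contribution is to combine these tools into an exact lift.

## 4. Results

### 4.1. Exact convex programs

**Theorem 4.1 (Circle).** *Let $n\ge1$ and $0<\alpha<1$. A vector $c\in\mathbb C^n$ lies in $\mathcal Z_n(\alpha)$ if and only if there is $x\in\mathcal X_n$ with*

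$$
c_k=\sum_{j=1}^k\frac{\sin(\pi j\alpha)}{\pi j}\,x_{jk}\qquad(1\le k\le n).\tag{3}
$$

The spectrahedron does not depend on $\alpha$. In fact it solves the Carathéodory–Fejér problem for every convex target, once the value at the origin is fixed. Let $\mathbb D$ be the open unit disc.

**Theorem 4.2 (Convex targets).** *Let $h(w)=\sum_{j\ge0}h_jw^j$ map $\mathbb D$ conformally onto a convex domain $D$. There is a holomorphic $g:\mathbb D\to D$ with $g(z)=h_0+\sum_{k=1}^ng_kz^k+O(z^{n+1})$ if and only if, for some $x\in\mathcal X_n$, we have $g_k=\sum_{j=1}^kh_jx_{jk}$ for $1\le k\le n$.*

Both theorems are proved in Appendix A. To restrict the support, it is enough to apply Theorem 4.1 separately to $f$ and to its complement. This parallels the classical two-matrix criteria for moment problems on an interval (Krein and Nudelman, 1977). Appendix B gives a direct proof.

**Theorem 4.3 (Arc).** *Let $J\ne\mathbb T$ be a closed arc and $0<\alpha<m(J)$. Then $c\in\mathcal Z_n(\alpha;J)$ if and only if*

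$$
c\in\mathcal Z_n(\alpha)\qquad\text{and}\qquad\big(\hat{\mathbf 1}_J(k)-c_k\big)_{k=1}^n\in\mathcal Z_n(m(J)-\alpha).
$$

For the half circle, $\hat{\mathbf 1}_J(k)=\sin(\pi k/2)/(\pi k)$. Theorems 4.1 and 4.3 therefore show that the following system is feasible exactly when $(a_k,b_k)_{k\le n}$ comes from an admissible function.

> **Algorithm 2. Exact replacement for the Bochner pair in the overlap program.**
>
> **Variables:** $x,x'\in\mathcal X_n$.
>
> **Subject to**, for $1\le k\le n$,
> $$\frac{a_k-ib_k}{2}=\sum_{j=1}^k\frac{\sin(\pi j/4)}{\pi j}\,x_{jk},\qquad \frac{\sin(\pi k/2)}{\pi k}=\sum_{j=1}^k\frac{\sin(\pi j/4)}{\pi j}\,(x_{jk}+x'_{jk}).$$

For polynomial moments we use the Chebyshev basis $U_{k-1}(\cos\theta)=\sin k\theta/\sin\theta$. Given a real polynomial $p=\sum_{k=1}^np_kU_{k-1}$, define $\ell\in\mathbb R^\Lambda$ by $\ell_{jk}=p_k/j$ for odd $j$ and $\ell_{jk}=0$ for even $j$.

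> **Algorithm 3. The $L^1$ norm of a polynomial.**
>
> **Minimize** $\beta$ over $\beta\in\mathbb R$ and real symmetric $Y$ indexed by $\Lambda$,
>
> **subject to**
> $$Y\succeq\big(Y_{\mu+\delta_0,\nu+\delta_0}\big)_{\mu,\nu\in\Lambda},\qquad\begin{pmatrix}\beta&-\ell^{\top}\\-\ell&Y\end{pmatrix}\succeq\big(Y_{\mu+\delta_1,\nu+\delta_1}\big)_{\mu,\nu\in\{o\}\cup\Lambda}.$$

**Theorem 4.4 (Interval).** *Let $n\ge1$.*

*(i) As $u$ ranges over measurable functions $[-1,1]\to[-1,1]$, the vectors $\big(\int_{-1}^1uU_{k-1}\big)_{k=1}^n$ are exactly the vectors $\big(2\sum_{j\le k,\ j\text{ odd}}x_{jk}/j\big)_{k=1}^n$, where $x$ is the output of a real pair $(A,B)\in\mathcal S_n$.*

*(ii) For every real polynomial $p$ of degree less than $n$, the minimum in Algorithm 3 is attained and equals $\int_{-1}^1|p|$.*

The proof is in Appendix C. The constraints of Algorithm 3 are jointly linear in $(p,\beta,Y)$, so $p$ may itself be a decision variable.

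### 4.2. Improvements over earlier formulations

**Minimum overlap.** In the programs of White and of Kim and Pilanci, the overlap variables and branching conditions involve the Fourier data of $f$ only through $a_k,b_k$ with $k\le2R$. Impose Algorithm 2 with $n=2R$. Every feasible $(a,b)$ then comes from an admissible $f$. The Fourier data of this $f$ satisfy every condition that is valid for all admissible functions, whether convex or not and however many coefficients it involves.

Adding such a condition therefore cannot raise the optimum. This covers Parseval's inequality, tail estimates, and Bochner pairs of every order. At the value $R=10$ used in those papers, four Hermitian blocks of order at most $211$ subsume all of them.

**Autocorrelation.** The second program of Kim and Pilanci concerns $g=f*f$, which has mean one on $\mathbb R/\mathbb Z$. It encodes $g\le\Omega$ by bounding a Fejér mean of $g$. For a *fixed* target $\Omega>1$, the condition $(\hat g(k)/\Omega)_{k=1}^n\in\mathcal Z_n(1/\Omega)$ expresses $0\le g\le\Omega$ on those coefficients without loss. It does not encode that $g$ is a self-convolution.

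**$L^1$ approximation.** Let $E$ be a finite union of compact intervals. One copy of Algorithm 3 per interval represents $\int_E|p|$. The unweighted problem of Foucart and Lasserre (2019), minimizing this norm over monic polynomials of given degree, is thus a single finite semidefinite program.

**Reach sets.** Consider $y^{(n)}=u$ with $|u|\le1$ and a fixed initial state. The state at time $t$ is an affine function of the moments $\int_0^t(t-s)^ku(s)\,ds$, $0\le k<n$. By Theorem 4.4(i), the reach set is a spectrahedral shadow. With several inputs ranging over a box, the reach set is a product of affine images of such sets. This answers the question in Haddad and Halder (2021, §IV-E) affirmatively.

*Table 1. Earlier descriptions and the exact representations obtained here.*

| Object | Earlier description | This paper |
|---|---|---|
| Fourier data of $0\le f\le1$, fixed mean | Nonlinear matrix test, or Toeplitz hierarchy | Two blocks of order $O(n^2)$ |
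| Admissible data for minimum overlap | Parseval, tail bounds, Bochner pair | Four blocks of order $O(n^2)$ |
| $L^1[-1,1]$ norm, degree $<n$ | Convergent hierarchy | Two blocks of order $O(n^2)$ |
| Reach set of $n$ integrators in a chain | Semialgebraic; existence of a lift open | Two blocks of order $O(n^2)$ |

### 4.3. Limits of exactness

The blocks must grow with $n$. The fixed mean on the circle and the restriction to one variable are also necessary. Appendix D proves the following.

**Proposition 4.5.** *Let $n\ge1$.*

*(i) For $0<\alpha<1$, every semidefinite representation of $\mathcal Z_n(\alpha)$ by real symmetric blocks has a block of order at least $n$.*

*(ii) The set $\{(\hat f(0),\dots,\hat f(n)):0\le f\le1\text{ on }\mathbb T\}$ is not a spectrahedral shadow.*

*(iii) The set of moment vectors up to total degree six of functions $[0,1]^2\to[0,1]$ is not a spectrahedral shadow.*

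## 5. Conclusion

At a prescribed mean, the information that $0\le f\le1$ carries about finitely many Fourier coefficients fits in one semidefinite program of polynomial size. For the overlap problem, this completes the search for valid constraints on the Fourier data of $f$ alone. Gains beyond Algorithm 2 must come from the overlap variables, their coupling to $f$, or the branching.

Two limitations remain. We have not solved the strengthened overlap program numerically, so we do not know how much it gains. There is also a gap between our blocks of order $O(n^2)$ and the lower bound $n$. A lift with blocks of linear order would make the exact constraint practical for many more modes.

## A. Derivation of the exact program on the circle

Inner products are linear in the first argument.

### A.1. Feasible points and walks

**Lemma A.1 (Gram matrices).** *$\mathcal X_n$ is the set of arrays $(x_{jk})_{(j,k)\in\Lambda}$ of amplitudes of walks.*

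*Proof.* Given a walk, write $W_\zeta^ke=\sum_j\zeta^j\psi_{(j,k)}$ for $0\le k\le n$. Then $\psi_o=e$, and $\psi_\mu=0$ for $\mu\notin\{o\}\cup\Lambda$. Put $u_\mu=(I-Q)\psi_\mu$ and $v_\mu=Q\psi_\mu$, so that $u_o=0$ and $v_o=e$. Comparing coefficients of $\zeta^j$ in $W_\zeta^ke=W_\zeta W_\zeta^{k-1}e$ gives

$$
u_\mu+v_\mu=W(u_{\mu-\delta_0}+v_{\mu-\delta_1})\qquad(\mu\in\Lambda).\tag{4}
$$

Set $A_{\mu,\nu}=\langle u_\mu,u_\nu\rangle$ and $B_{\mu,\nu}=\langle v_\mu,v_\nu\rangle$. Every $u_\mu$ is orthogonal to every $v_\nu$ and $W$ is unitary, so (4) implies (2). Also $B_{o,o}=1$ and $B_{\mu,o}=\langle Q\psi_\mu,e\rangle=\langle\psi_\mu,e\rangle=x_\mu$.

Conversely, let $(A,B)\in\mathcal S_n$. Realize $A$ and $B$ as Gram matrices of vectors $u_\mu\in H_0$ and $v_\mu\in H_1$, where $H_0,H_1$ are finite-dimensional. Vectors with an index outside the respective index set are zero. Work in $H_0\oplus H_1$.

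By (2), the families $(u_\mu+v_\mu)_{\mu\in\Lambda}$ and $(u_{\mu-\delta_0}+v_{\mu-\delta_1})_{\mu\in\Lambda}$ have the same Gram matrix. The map sending the second family to the first is therefore a well-defined isometry between their spans. It extends to a unitary $W$ of $H_0\oplus H_1$, which satisfies (4).

Let $Q$ project onto $H_1$, and let $e=v_o$. Put $\Psi_k=\sum_{j=0}^k\zeta^j(u_{(j,k)}+v_{(j,k)})$, so that $\Psi_0=e$. For $1\le k\le n$ we have $u_{(0,k-1)}=u_{(k,k-1)}=0$, and hence

$$
W_\zeta\Psi_{k-1}=\sum_{j=1}^k\zeta^j\,W\big(u_{(j,k-1)}+v_{(j-1,k-1)}\big)=\Psi_k .
$$

Thus $\langle W_\zeta^ke,e\rangle=\langle\Psi_k,v_o\rangle=\sum_{j=1}^kB_{(j,k),o}\,\zeta^j$. ∎

### A.2. Necessary conditions

**Lemma A.2 (Self-maps of the disc).** *Let $\omega:\mathbb D\to\mathbb D$ be holomorphic with $\omega(0)=0$, and let $x_{jk}$ be the coefficient of $z^k$ in $\omega(z)^j$. Then $x\in\mathcal X_n$.*

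*Proof.* The function $1/(1-\omega)$ has real part greater than $\frac12$ and equals $1$ at the origin. By the Herglotz representation, there is a probability measure $\sigma$ on $\mathbb T$ with

$$
\frac1{1-\omega(z)}=\int\frac{d\sigma(\xi)}{1-z\xi}.
$$

On $L^2(\sigma)$, let $W$ be multiplication by $\xi$, let $e=1$, and let $Q=\langle\cdot,e\rangle e$. For $|z|<1$ put $y=(I-zW_\zeta)^{-1}e$ and $\rho=\langle y,e\rangle$. Then

$$
(I-zW)y=e+(\zeta-1)\rho\,zWe .
$$

Apply $(I-zW)^{-1}$ and pair with $e$ to get

$$
\rho=\frac1{1-\omega(z)}+(\zeta-1)\rho\,\frac{\omega(z)}{1-\omega(z)}.
$$

Solving for $\rho$ gives

$$
\sum_{k\ge0}z^k\langle W_\zeta^ke,e\rangle=\rho=\frac1{1-\zeta\omega(z)}=\sum_{j\ge0}\zeta^j\omega(z)^j .
$$

So this walk has amplitudes $x_{jk}$, and Lemma A.1 applies. ∎

### A.3. Sufficient conditions

**Lemma A.3 (Averaging in any rank).** *For every walk and every arc $E\subset\mathbb T$, there is a function $0\le f\le1$ with $\hat f(0)=m(E)$ and*

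$$
\hat f(k)=\sum_{j=1}^kx_{jk}\int_E\zeta^j\,dm(\zeta)\qquad(k\ge1).
$$

*Proof.* For a Borel set $F\subset\mathbb T$ and $k\in\mathbb Z$, put $\gamma^F_k=\int_F\langle W_\zeta^ke,e\rangle\,dm(\zeta)$. For every finitely supported sequence $(z_k)$,

$$
\sum_{k,l}z_k\bar z_l\,\gamma^F_{k-l}=\int_F\Big\|\sum_kz_kW_\zeta^ke\Big\|^2dm(\zeta)\ge0 .
$$

By Herglotz's theorem, $\gamma^F$ is the Fourier transform of a nonnegative measure $\nu_F$.

Equation (1) holds for *all* $k\ge1$. Together with $\gamma^F_{-k}=\overline{\gamma^F_k}$, it shows that $\gamma_k^E+\gamma_k^{\mathbb T\setminus E}$ equals $1$ for $k=0$ and vanishes otherwise. Hence $\nu_E+\nu_{\mathbb T\setminus E}=m$. It follows that $d\nu_E=f\,dm$ with $0\le f\le1$. Integrating (1) over $E$ gives the stated coefficients. ∎

### A.4. The program and its exactness

*Proof of Theorem 4.1.* Let $x\in\mathcal X_n$, and realize it by a walk using Lemma A.1. For $E=\{e^{it}:|t|\le\pi\alpha\}$ we have $m(E)=\alpha$ and $\int_E\zeta^jdm=\sin(\pi j\alpha)/(\pi j)$. By Lemma A.3, the vector (3) lies in $\mathcal Z_n(\alpha)$.

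Conversely, let $0\le f\le1$ have mean $\alpha$, and put $G(z)=\alpha+2\sum_{k\ge1}\hat f(k)z^k$. Its real part is the Poisson integral of $f$. Since $0<\alpha<1$, we have $0<\operatorname{Re}G<1$ on $\mathbb D$.

Let $\eta=e^{i\pi\alpha}$. The identity

$$
\operatorname{Im}\frac{\eta-w}{1-\eta w}=\frac{(1-|w|^2)\sin\pi\alpha}{|1-\eta w|^2}
$$

shows that this Möbius map sends $\mathbb D$ onto the upper half-plane. Therefore

$$
h(w)=\frac1{\pi i}\log\frac{\eta-w}{1-\eta w}=\alpha+2\sum_{j\ge1}\frac{\sin(\pi j\alpha)}{\pi j}\,w^j
$$

maps $\mathbb D$ conformally onto the strip $0<\operatorname{Re}<1$. The function $\omega=h^{-1}\circ G$ maps $\mathbb D$ into itself and fixes $0$. Comparing coefficients in $G=h\circ\omega$ gives (3), with $x\in\mathcal X_n$ by Lemma A.2. ∎

*Proof of Theorem 4.2.* Given $g$, apply Lemma A.2 to $\omega=h^{-1}\circ g$ and compare coefficients in $g=h\circ\omega$.

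Conversely, realize $x\in\mathcal X_n$ by a walk. Its amplitudes are defined for all $k$, and $|x_{jk}|\le1$ by (1). For $z\in\mathbb D$ and $\zeta\in\mathbb T$, put

$$
K(z,\zeta)=1+2\operatorname{Re}\sum_{k\ge1}z^k\langle W_\zeta^ke,e\rangle=(1-|z|^2)\,\big\|(I-zW_\zeta)^{-1}e\big\|^2 .
$$

By (1), $K(z,\cdot)$ is a probability density with respect to $m$. Convexity of $D$ then gives, for $0<r<1$,

$$
\int h(r\bar\zeta)K(z,\zeta)\,dm(\zeta)=h_0+\sum_{k\ge1}z^k\sum_{j=1}^kr^jh_jx_{jk}\ \in\ \overline D .
$$

Since $\sum_k|z|^k\sum_{j\le k}|h_j|<\infty$, we may let $r\to1$. This yields a holomorphic $g:\mathbb D\to\overline D$ with the required coefficients. Either $g\equiv h_0$ or $g$ is an open map. In both cases its image lies in $\operatorname{int}\overline D=D$. ∎

## B. Restricting the support

Let $\mathcal T_n$ be the space of real trigonometric polynomials of degree at most $n$. Write $p_\pm=\max(\pm p,0)$.

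**Lemma B.1 (Splitting).** *Let $J$ be a closed arc with $0<m(J)<1$. Every $p\in\mathcal T_n$ is a sum $p^{(1)}+p^{(2)}$ of elements of $\mathcal T_n$ such that $p_+=p^{(1)}_++p^{(2)}_+$ on $J$, and neither summand changes sign on $\mathbb T\setminus J$.*

*Proof.* Assume $p\ne0$, and rotate so that $J$ is centered at $\theta=0$. The substitution $t=\tan(\theta/2)$ takes $J$ to an interval $[-b,b]$. The formula $p=P(t)/(1+t^2)^n$ identifies $\mathcal T_n$ with the real polynomials $P$ of degree at most $2n$.

Write $P=P_0S$, where $P_0=\pm\prod_{i=1}^r(t-t_i)$ collects the roots in $[-b,b]$ with multiplicity, and $S>0$ on $[-b,b]$. Then $\deg S\le2n-r$. The Markov–Lukács theorem gives $S=S_1+S_2$ with $\deg S_i\le2n-r$ and

$$
(S_1,S_2)=\begin{cases}\big(s_1,\ (b^2-t^2)s_2\big)&r\text{ even},\\ \big((b+t)s_1,\ (b-t)s_2\big)&r\text{ odd},\end{cases}
$$

where $s_1,s_2$ are sums of squares.

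Let $p^{(i)}=P_0S_i/(1+t^2)^n$. On $[-b,b]$ both summands are nonnegative multiples of $P_0$, so their positive parts add. Up to sign, each $P_0S_i$ is a sum of squares times an even number of linear factors with roots in $[-b,b]$. It therefore does not change sign on $\{|t|>b\}$. ∎

*Proof of Theorem 4.3.* Necessity follows by considering $f$ and $\mathbf 1_J-f$.

For sufficiency, take $f_1,f_2:\mathbb T\to[0,1]$ witnessing the two conditions. Their Fourier coefficients of orders $0,\dots,n$ add up to those of $\mathbf 1_J$. Hence, on $\mathcal T_n$,

$$
L(p):=\int pf_1\,dm=\int_Jp\,dm-\int pf_2\,dm .
$$

We claim that $L(p)\le\int_Jp_+\,dm$ for all $p\in\mathcal T_n$.

- If $p\le0$ off $J$, the first formula gives $L(p)\le\int p_+\,dm=\int_Jp_+\,dm$.
- If $p\ge0$ off $J$, the second gives $L(p)\le\int_Jp\,dm+\int_Jp_-\,dm=\int_Jp_+\,dm$.

Lemma B.1 reduces the general case to these two.

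The functionals $p\mapsto\int pf\,dm$ with $0\le f\le\mathbf 1_J$ form a compact convex subset of $\mathcal T_n^*$, with support function $p\mapsto\int_Jp_+\,dm$. By the claim and the separation theorem, $L$ belongs to this set. The corresponding $f$ has mean $\alpha$ and coefficients $c$. ∎

## C. Polynomial moments and dual certificates

**Lemma C.1 (Basic properties of $\mathcal S_n$).**

*(i) $\mathcal S_n$ contains a real pair with $A,B\succ0$.*

*(ii) $\operatorname{tr}A+\operatorname{tr}B=n+1$ on $\mathcal S_n$.*

*(iii) If $(A,B)\in\mathcal S_n$, then the pair of entrywise real parts lies in $\mathcal S_n$.*

*(iv) If $x\in\mathcal X_n$ and $|\tau|=1$, then $(\tau^jx_{jk})\in\mathcal X_n$.*

*Proof.* (i) Take diagonal matrices with $B_{o,o}=1$ and $A_{\mu,\mu}=B_{\mu,\mu}=2^{-k}\binom{k-1}{j-1}$ for $\mu=(j,k)\in\Lambda$. The diagonal equations in (2) read $\frac12+\frac12=1$ for $k=1$ and are Pascal's rule for $k\ge2$. The others read $0=0$.

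(ii) Summing (2) over $\mu=\nu=(j,k)$ with $k$ fixed shows that each level $k$ contributes as much to the trace as level $k-1$. Level $0$ contributes $1$.

(iii) The equations have real coefficients, and taking real parts preserves positive semidefiniteness.

(iv) Multiply the $((j,k),(j',k'))$ entries of $A$ and $B$ by $\tau^{j-j'}$. This is conjugation by a diagonal unitary, and it preserves (2). ∎

*Proof of Theorem 4.4.* (i) The number $(-i)^j\sin(\pi j/2)$ equals $-i$ for odd $j$ and $0$ for even $j$. By Theorem 4.1 and Lemma C.1(iv) with $\tau=\pm i$,

$$
\mathcal Z_n(\tfrac12)=\Big\{\Big(-\frac i\pi\sum_{j\le k,\ j\text{ odd}}\frac{x_{jk}}j\Big)_{k=1}^n:\ x\in\mathcal X_n\Big\}.
$$

For $0\le f\le1$, define $u(\cos\theta)=f(\theta)-f(-\theta)$ for $0<\theta<\pi$. Then $|u|\le1$ and

$$
-2\pi\operatorname{Im}\hat f(k)=\int_0^\pi u(\cos\theta)\sin k\theta\,d\theta=\int_{-1}^1uU_{k-1}.
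$$

Every $u$ with $|u|\le1$ arises from an $f$ of mean $\frac12$, namely $f(\pm\theta)=\frac12(1\pm u(\cos\theta))$. So the moment vectors are exactly the vectors $\big(2\sum_{j\text{ odd}}\operatorname{Re}x_{jk}/j\big)_k$ with $x\in\mathcal X_n$. Lemma C.1(iii) lets us restrict to real pairs.

(ii) By part (i),

$$
\int_{-1}^1|p|=\max_{|u|\le1}\int_{-1}^1up=\max\Big\{2\sum_{\mu\in\Lambda}\ell_\mu B_{\mu,o}:(A,B)\in\mathcal S_n\text{ real}\Big\}.
$$

Attach a multiplier $\beta$ to $B_{o,o}=1$ and a symmetric multiplier $Y$ to (2). Let $Y^{(0)},Y^{(1)}$ be the two shifted matrices in Algorithm 3. The Lagrangian is

$$
\beta-\big\langle Y-Y^{(0)},A\big\rangle-\Big\langle\begin{pmatrix}\beta&-\ell^\top\\-\ell&Y\end{pmatrix}-Y^{(1)},\,B\Big\rangle .
$$

Its supremum over $A,B\succeq0$ is $\beta$ when the constraints of Algorithm 3 hold, and $+\infty$ otherwise. So Algorithm 3 is the dual program. The primal has a finite value and is strictly feasible by Lemma C.1(i). By Slater's theorem, the two values agree and the dual minimum is attained. ∎

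## D. Proof of Proposition 4.5

We use the following published results.

- **(F1)** Every semidefinite representation of the cone of nonnegative real univariate polynomials of degree at most $2d$ has a real block of order at least $d+1$ (Averkov, 2019, Corollary 2.3).
- **(F2)** Suppose a convex set $K$ has a representation with blocks of order at most $r$, where $r\ge1$. Then so do its affine preimages, its closure, and the cone of affine functions nonnegative on $K$. Its conic hull is also a spectrahedral shadow (Scheiderer, 2021, Lemma 1.4, Proposition 1.6, Corollary 1.9).
- **(F3)** Let $S\subset\mathbb R^2$ be semialgebraic with nonempty interior. The closed convex hull of its image under all monomials of degree at most six is not a spectrahedral shadow (Scheiderer, 2018).

*(i)* Let $E=\{|\theta|\le\pi\alpha\}$. For $s\in\mathcal T_{n-1}$, put $q=(\cos\pi\alpha-\cos\theta)\,s$. For $f$ of mean $\alpha$, the quantity

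$$
\lambda_s=\int q\,(f-\mathbf 1_E)\,dm
$$

is an affine function of $(\hat f(1),\dots,\hat f(n))$, and it depends linearly on $s$.

If $s\ge0$, the integrand is nonnegative, so $\lambda_s\ge0$ on $\mathcal Z_n(\alpha)$. Conversely, suppose $\lambda_s\ge0$ on $\mathcal Z_n(\alpha)$. Exchanging a short arc inside $E$ for one of equal length outside gives $\sup_Eq\le\inf_{\mathbb T\setminus E}q$. Both sides are zero, because $q$ is continuous and vanishes at the endpoints of $E$. Thus $s\ge0$.

The nonnegative cone in $\mathcal T_{n-1}$ is therefore a linear preimage of the cone of affine functions nonnegative on $\mathcal Z_n(\alpha)$. Under $t=\tan(\theta/2)$ it is the cone in (F1) with $d=n-1$. Now (F2) gives the bound.

*(ii)* Algorithm 1 gives $\mathcal X_1=\{|x_{11}|\le1\}$. By Theorem 4.1, the projection of the set onto its first two coordinates is

$$
\{(\alpha,c):0\le\alpha\le1,\ |c|\le\sin(\pi\alpha)/\pi\}.
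$$

This set is not semialgebraic, whereas every spectrahedral shadow is.

*(iii)* Take the conic hull of the set, intersect it with the hyperplane of mass one, and take the closure. Bounded probability densities are weakly dense among probability measures on the square, so the result is the set in (F3) with $S=[0,1]^2$. By (F2), the original set cannot be a spectrahedral shadow. ∎
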